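# Linearly Many Hidden Units Solve the Two-Spirals Problem, but Only With Very Large Weights

Claude

*Autonomous unpublished manuscript*

Abstract—**We prove that one hidden layer of $O(n)$ logistic units separates two Archimedean spirals with $n$ turns, taken as entire curves. In contrast, a network that meets the 40-20-40 criterion with absolute output weights summing to at most $B\ge1$ needs $\Omega((n/\log 2B)^{3/2})$ units. The construction places the hidden weights on a real curve whose analytic continuation contains complex frequencies. By the same mechanism, $O(R^m\log R)$ units approximate all plane waves of a compact analytic family with $m\ge1$ parameters, on a ball of radius $R$ and to any inverse polynomial accuracy. For the radial Bessel function in the plane, at accuracy $1/R$, this gives $O(R\log R)$ units, whereas polynomially bounded output weights require $\Omega(R^2/\log^2R)$. Finally, for the spirals with their inner third removed and $0<\epsilon<1/2$, we give a specially initialized network with at most $n^{1+\epsilon}$ units that is trained by one Levenberg–Marquardt epoch, with very small damping and in exact arithmetic. Every algorithm with polynomially bounded steps needs $\exp(n^{\Omega(1)})$ epochs from the same start.**

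Index Terms—**Analytic continuation, feedforward neural networks, Levenberg–Marquardt method, network size, two-spirals problem.**

## I. Introduction

THE size of a feedforward network limits what it can represent, and the training algorithm limits how much of that capacity can be used. Ampazis and Perantonis [1] gave the second limitation as their reason for developing second-order methods: a standard architecture may contain solutions that ordinary training never reaches. One of their tests was the two-spirals problem, which had been attacked with several hidden layers and shortcut connections [2], [3], or with queries [4]. Their two variants of the Levenberg–Marquardt (LM) method, called LMAM and OLMAM, trained a single layer of 30 logistic units on it in about 90% of the trials. This raises two questions. How small can such a network be? Are the small networks really beyond the reach of ordinary training?

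We study these questions for spirals with $n$ turns, and require correct classification along the whole of both curves. General approximation theory gives $O(n^2)$ units, because a polynomial of degree $O(n)$ separates the curves and such a polynomial can be imitated by $O(n^2)$ units [5]. The usual geometric picture suggests $n^{3/2}$: each hidden unit contributes a line, and a polygon that fits between two neighboring outer arms needs about $\sqrt n$ sides.

We show that this picture gives a valid lower bound for moderate weights and fails for large ones. There is a solution with $O(n)$ units, and none of its lines even meets the disk containing the data. Its hidden weights lie on a short arc of a slightly deformed circle. The deformation is chosen so that the arc, continued analytically, passes through a closed loop of complex frequencies. A single oscillating wave across the disk costs order $n$ units in the usual constructions. Here the same $O(n)$ units supply the waves in all directions at once.

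The saving is not specific to spirals. Up to a logarithm, it holds for every analytic family of plane waves. In particular, real logistic units approximate superpositions of unit-frequency waves, which solve the Helmholtz equation, with nearly as few basis functions as any linear method.

Several earlier results are related. Sontag [6] showed that sigmoids can double the capacity of threshold units. Lower bounds based on rational approximation of the units were given in [7]. Vardi and Shamir [8] showed that, under suitable assumptions, large weights in ReLU networks can be removed by adding layers. Sigmoid circuits with unbounded weights are studied for Boolean functions in [9], and approximation of Helmholtz solutions by plane waves themselves is treated in [10]. We know of no earlier linear bound for the spirals, or of a comparable bound for waves with real logistic units.

Two of our tools are borrowed. Deriving approximation from propagation of smallness by duality is the standard route to quantitative Runge theorems [11]. The lower bounds use the directional selectivity of ridge functions, as in [12], and the parabolic scaling of curvelets [13].

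The results are asymptotic and their constants are large, so they do not explain the experiments of [1], where $n=3$. We prove no matching linear lower bound for logistic networks with unrestricted weights. Our training theorem starts from a prescribed hidden layer and omits the inner third of the spirals.

Section II fixes the setting. Sections III and IV give the constructions for the spirals and for general waves. Section V contains the lower bounds, Section VI the consequences for training, and Section VII the conclusions.

## II. Networks, the 2-Spirals Problem and the LM Step

Let $\sigma(s)=1/(1+e^{-s})$. A network with $k$ hidden units maps $x\in\mathbb R^N$ to $\sigma(F(x))$, where

$$F(x)=a_0+\sum_{j=1}^k a_j\,\sigma(w_j\cdot x+b_j). \tag{1}$$

We write $\|a\|_1=\sum_{j\ge1}|a_j|$. Complex output weights are allowed in intermediate steps, and taking real parts then gives a real network. The dot product is bilinear, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line.

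Put $u(\theta)=(\cos\theta,\sin\theta)$. The spirals with $n$ turns are

$$S_\pm=\{\pm r\,u(r):\ \pi/2\le r\le R\},\qquad R=2\pi n+\pi/2. \tag{2}$$

For $n=3$, the points at which $r$ is a multiple of $\pi/16$ are, up to a similarity, the 194 patterns of [2].

A network *solves the spirals problem* if it meets the 40-20-40 criterion [14] on both curves. Its output must be at least $0.6$ on $S_+$ and at most $0.4$ on $S_-$, or equivalently

$$\pm F\ge\ln(3/2)\quad\text{on }S_\pm. \tag{3}$$

It *solves the outer problem* if (3) holds on the parts with $r\ge R/3$.

Given $P$ patterns with targets 1 on $S_+$ and 0 on $S_-$, let $\mathbf e$ be the vector of targets minus outputs. The cost is $E=|\mathbf e|^2/2$. If $\mathbf J$ is the Jacobian of the outputs with respect to all weights and thresholds, the LM step [15] with damping $\mu>0$ is

$$\mathbf d=(\mathbf J^T\mathbf J+\mu\mathbf I)^{-1}\mathbf J^T\mathbf e=\arg\min_{\mathbf d}\left(|\mathbf e-\mathbf J\mathbf d|^2+\mu|\mathbf d|^2\right). \tag{4}$$

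We shall use three standard facts.

- *Propagation of smallness* [16]. Let $f$ be holomorphic with $|f|\le1$. On a connected Riemann surface, given a closed coordinate disk and a compact set, there is $\omega\in(0,1]$, independent of $f$, such that $|f|\le\delta$ on the disk implies $|f|\le\delta^\omega$ on the compact set. This follows from the three-circles theorem along a chain of disks. On a rectangle, if $f$ has continuous boundary values of modulus at most $\delta$ on a boundary segment, then $|f(t)|\le\delta^\omega$, where $\omega$ is the harmonic measure of the segment seen from $t$.

- *Chebyshev interpolation* [17]. Let $f$ be holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\varkappa>1$. Its Chebyshev interpolant of degree $D$ has error at most $4M\varkappa^{-D}/(\varkappa-1)$ on $[-1,1]$. The absolute values of the Lagrange polynomials sum to $O(\log D)$ there.

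- *Averaging.* For a fixed hidden layer, consider the continuous functions on a ball that lie within a given uniform distance of some combination of the units with $\|a\|_1\le B$. They form a closed convex set that is invariant under complex factors of modulus at most one. Hence such bounds pass from a continuous compact family of functions to its integrals against complex measures of total variation at most one.

## III. A Network of Linear Size for the 2-Spirals Problem

The following lemma allows units with real weights on an arc to reproduce exponentials with complex weights on the continuation of that arc.

*Lemma 1:* Let $\Omega$ be a Riemann surface containing a closed coordinate disk $|t|\le5\rho$. Let $w:\Omega\to\mathbb C^N$ be holomorphic, bounded in norm by $M$, and real on $[-\rho,\rho]$. Given $R>0$ and an integer $k\ge1$, define

$$g_j(x)=\sigma(w(t_j)\cdot x-b),\qquad t_j=-\rho+\frac{2\rho j}{k},\qquad b=2MR+4k, \tag{5}$$

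for $j=1,\dots,k$. Suppose that $t^*\in\Omega$ and $\omega\in(0,1]$ satisfy

$$|f(t^*)|\le\Big(\max_{|t|\le\rho}|f(t)|\Big)^{\omega} \tag{6}$$

for every holomorphic $f$ on $\Omega$ with $|f|\le1$. Then there are complex $a_j$ with $\|a\|_1\le e^{2MR+7k}$ such that

$$\Big|e^{w(t^*)\cdot x}-\sum_{j=1}^k a_jg_j(x)\Big|\le3\cdot2^{-\omega k}e^{MR}\qquad\text{for }|x|\le R. \tag{7}$$

*Proof:* Let $|f|\le1$, and let $p$ be the polynomial of degree less than $k$ that interpolates $f$ at the $t_j$. Hermite's formula reads

$$f(t)-p(t)=\frac1{2\pi i}\oint_{|z|=5\rho}\ \prod_{j=1}^k\frac{t-t_j}{z-t_j}\ \frac{f(z)}{z-t}\,dz.$$

It gives $|f-p|\le\frac54\,2^{-k}$ for $|t|\le\rho$. On this disk, the absolute values of the Lagrange polynomials sum to at most

$$\sum_{j=1}^k\frac{k^{k-1}}{(j-1)!\,(k-j)!}=\frac{2^{k-1}k^k}{k!}\le\frac{6^k}{2}.$$

If $\max_j|f(t_j)|\le12^{-k}$, then $|f|\le2^{1-k}$ on the disk, and (6) gives $|f(t^*)|\le2^{1-\omega k}$. Otherwise $|f(t^*)|\le1<12^k\max_j|f(t_j)|$. By homogeneity, every bounded holomorphic $f$ satisfies

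$$|f(t^*)|\le2^{1-\omega k}\|f\|_\infty+12^k\max_j|f(t_j)|. \tag{8}$$

Give the space of pairs $(f,v)$, with $v\in\mathbb C^k$, the norm $2^{1-\omega k}\|f\|_\infty+12^k\max_j|v_j|$. By (8), the functional $f(t^*)$ has norm at most one on the subspace where $v_j=f(t_j)$. A Hahn–Banach extension yields numbers $\lambda_j$, independent of $f$, such that

$$\sum_j|\lambda_j|\le12^k,\qquad\Big|f(t^*)-\sum_j\lambda_jf(t_j)\Big|\le2^{1-\omega k}\|f\|_\infty. \tag{9}$$

Apply (9) to $f(t)=e^{w(t)\cdot x}$, for which $\|f\|_\infty\le e^{MR}$. For real $s\le MR$ we have

$$|e^b\sigma(s-b)-e^s|\le e^{2s-b}\le e^{-4k}.$$

Thus replacing $\lambda_jf(t_j)$ by $a_jg_j(x)$, with $a_j=e^b\lambda_j$, adds a total error of at most $12^ke^{-4k}\le2^{-k}$. Both stated bounds follow. ∎

*Theorem 1:* There is an absolute constant $C$ such that, for every $n\ge1$, the spirals problem is solved by a network with at most $Cn$ hidden units and with

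$$|w_j|\le C,\qquad|b_j|\le Cn,\qquad\|a\|_1\le e^{Cn}.$$

This network satisfies $\pm F(r\,u(\varphi))\ge1$ whenever $1\le r\le R$ and $\pm\cos(r-\varphi)\ge1/2$.

*Proof:* We first define the curve of weights. Let $\eta=10^4$ and

$$h(\theta)=\frac1{2\pi}\ln(2+\cos\theta),\qquad w(\theta)=(\eta+h(\theta))\,u(\theta)+h'(\theta)\,u'(\theta). \tag{10}$$

Write $w_0$ for the principal branch, which is real and $2\pi$-periodic on the real axis.

The zeros of $2+\cos\theta$ are simple and lie outside the disk $|\theta|\le1$. Continuing $h$ once counterclockwise around one of them changes $h$ to $h+i$ and leaves $h'$ unchanged. The Riemann surface of $h$ therefore contains a compact arc, lying over $[0,2\pi]$, on which

$$w=w_0(\theta)+i\,u(\theta). \tag{11}$$

Choose a connected open subset $\Omega$ of this surface, with compact closure, that contains this arc and the disk $|\theta|\le1$ of the principal sheet. Take $\rho=1/5$. Then $w$ is bounded on $\Omega$ by some $M$, and (6) holds with a single $\omega>0$ for all points of the arc. Neither constant depends on $n$.

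Take $k=\lceil(MR+3)/(\omega\ln2)\rceil=O(n)$. The error in (7) is then at most $3e^{-3}<1/(2\pi)$. By averaging, the function

$$G(x)=\int_0^{2\pi}\exp\big(w_0(\theta)\cdot x+i\,u(\theta)\cdot x-i\theta\big)\,d\theta \tag{12}$$

is within distance 1, on $|x|\le R$, of a combination of the $k$ units (5) with $\|a\|_1\le e^{Cn}$.

It remains to find the sign of $\operatorname{Re}G$. Let $x=r\,u(\varphi)$ with $r\ge1$. From now on $h$ is the real branch. Since $w_0'=(\eta+h+h'')u'$,

$$w_0(\varphi+\psi)\cdot x=r(\eta+h(\varphi))-rQ(\psi),\qquad Q(\psi)=\int_0^\psi(\eta+h+h'')(\varphi+s)\sin s\,ds.$$

On the real axis $0\le h\le1$ and $|h''|\le1$. Hence

$$\eta\psi^2/\pi^2\le Q(\psi)\le\eta\psi^2\qquad\text{for }|\psi|\le\pi. \tag{13}$$

Substitution in (12) gives

$$G(x)=e^{r(\eta+h(\varphi))}\,e^{i(r-\varphi)}\int_{-\pi}^{\pi}e^{-rQ(\psi)}\,e^{-i[r(1-\cos\psi)+\psi]}\,d\psi. \tag{14}$$

Let $Z=\int_{-\pi}^\pi e^{-rQ}d\psi$. Restricting to $|\psi|\le(\eta r)^{-1/2}$ and using (13), we get $Z\ge(2/e)(\eta r)^{-1/2}$. The integral in (14) differs from $Z$ by at most

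$$\int_{-\infty}^{\infty}e^{-\eta r\psi^2/\pi^2}\Big(\frac{r\psi^2}2+|\psi|\Big)d\psi=\frac{\pi^{7/2}}{4\eta\sqrt{\eta r}}+\frac{\pi^2}{\eta r}\le\Big(\frac{19}\eta+\frac{14}{\sqrt\eta}\Big)Z<\frac Z4.$$

Consequently

$$\operatorname{Re}G(x)=Z\,e^{r(\eta+h(\varphi))}\big(\cos(r-\varphi)+\delta(x)\big),\qquad|\delta(x)|\le\tfrac14. \tag{15}$$

The factor in front is at least $(2/e)(\eta r)^{-1/2}e^{\eta r}\ge8$. Thus $\pm\operatorname{Re}G\ge2$ wherever $\pm\cos(r-\varphi)\ge1/2$, and the real part of the approximating combination is the required $F$. Since $\cos(r-\varphi)=\pm1$ on $S_\pm$, condition (3) holds. ∎

The construction uses only the exponential tail of $\sigma$. For exact exponential units, its order is optimal. Indeed, the vertical axis meets the two spirals alternately in $4n+2$ points, while a nonzero combination of a constant and $k$ real exponentials has at most $k$ zeros on a line [18]. Hence $k\ge4n+1$ for such units.

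## IV. Networks for General Families of Waves

The curve (10) was made for the spirals. For an arbitrary analytic family of frequencies, we replace the imaginary unit by $\tan\lambda t$. This function is real on the real axis, and at a fixed height above the axis it differs from $i$ by an amount exponentially small in $\lambda$. In this section, $R\ge2$ is any radius.

*Theorem 2:* Let $m\ge1$ and $\tau,A>0$. Suppose that $\xi:[-1,1]^m\to\mathbb R^N$ extends holomorphically, with $|\xi|\le M_0$, to the points all of whose coordinates lie within distance $40\tau$ of $[-1,1]$. There is a constant $C$, depending only on $m,\tau,M_0,A$, with the following property. For every $R\ge2$, there is one hidden layer of at most

$$CR^m\log R \tag{16}$$

logistic units, with $|w_j|\le C$, such that each wave $e^{i\xi(s)\cdot x}$ is within $R^{-A}$, on $|x|\le R$, of a combination of these units with $\|a\|_1\le R^{CR}$.

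*Proof:* Suppose first that $m=1$. For $\lambda\ge1/\tau$, put $\rho=1/(6\lambda)$ and

$$I(t)=\tan\lambda t,\qquad w(t)=I(t)\,\xi\big(t-\tau I(t)\big). \tag{17}$$

Let $\Pi$ be the rectangle $|\operatorname{Re}t|<1+\tau$, $0<\operatorname{Im}t<2\tau$, and let

$$\Omega=\{|t|<6\rho\}\cup(\Pi+i\rho/2).$$

On the disk, $|I|\le\tan1$. On the shifted rectangle, $|I|\le\coth(1/12)<13$. Every $t\in\Omega$ is within $3\tau$ of $[-1,1]$, so $t-\tau I(t)$ is within $16\tau$ of that interval. Hence $w$ is holomorphic on $\Omega$, bounded by $13M_0$, and real on $[-\rho,\rho]$.

For $s\in[-1,1]$, take $t^*=s+i\tau$. The identity $\tan z-i=-2ie^{2iz}/(1+e^{2iz})$ gives $|I(t^*)-i|\le3e^{-2\lambda\tau}$. Moreover,

$$t^*-\tau I(t^*)=s+\tau\,(i-I(t^*)).$$

Cauchy's estimate gives $|\xi'|\le M_0/(20\tau)$ within distance $20\tau$ of $[-1,1]$. Therefore

$$|w(t^*)-i\xi(s)|\le6M_0e^{-2\lambda\tau}. \tag{18}$$

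With a suitable $\lambda=O(\log R)$, the functions $e^{w(t^*)\cdot x}$ and $e^{i\xi(s)\cdot x}$ differ by at most $R^{-A}/2$ on the ball.

We next estimate $\omega$. The central segment of length $\rho$ on the lower side of $\Pi+i\rho/2$ lies in the disk $|t|\le\rho$. The point $t^*-i\rho/2$ lies in the compact subset $|\operatorname{Re}t|\le1$, $\tau/2\le\operatorname{Im}t\le\tau$ of $\Pi$. For these points, and for boundary points in $[-\tau,\tau]$, the Poisson kernel of $\Pi$ has a positive lower bound that depends only on $\tau$. The segment thus has harmonic measure at least $c\rho$, and (6) holds with $\omega\ge c/\log R$.

Lemma 1, with a suitable $k=O(R\log R)$, now makes the error in (7) at most $R^{-A}/2$ and gives $\|a\|_1\le R^{CR}$. This proves the case $m=1$.

For $m>1$, note that $e^{i\xi(s)\cdot x}$ is holomorphic in $s$ and bounded by $e^{M_0R}$ on a fixed product of ellipses. Apply Chebyshev interpolation of degree $O(R)$ in each of $s_2,\dots,s_m$. Up to an error $R^{-A}/2$, the wave becomes a combination of the waves $e^{i\xi(s_1,s')\cdot x}$, where $s'$ runs over a fixed real grid of $O(R^{m-1})$ points. The coefficients do not depend on $x$, and their absolute values sum to $O(\log^{m-1}R)$. Apply the case $m=1$, with a larger exponent $A$, to each curve $\xi(\cdot,s')$, and take the union of the hidden layers. ∎

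*Corollary 1:* Fix $N\ge2$ and $A>0$. One hidden layer of $O(R^{N-1}\log R)$ logistic units approximates within $R^{-A}$, on $|x|\le R$, every real function

$$f(x)=\int_{|\xi|=1}e^{i\xi\cdot x}\,d\nu(\xi), \tag{19}$$

where $\nu$ is a complex measure of total variation at most one. Any linear space that approximates all these functions within $1/4$ has dimension $\Omega(R^{N-1})$.

*Proof:* For the first statement, apply Theorem 2 to spherical coordinates and average.

For the second, put $\ell=R/\sqrt N$. Take the unit vectors $\xi$ with $\xi_N\ge0$ whose other coordinates are multiples of $\pi/\ell$. The corresponding $\Omega(R^{N-1})$ waves are orthonormal for the uniform probability measure on the cube $[-\ell,\ell]^N$. Each is within $1/2$ of the complexified space, so its projection on that space has squared norm at least $3/4$. These squared norms sum to at most the dimension. ∎

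The functions (19) solve the Helmholtz equation $\nabla^2f+f=0$. In the plane they include the Bessel function $J_0(|x|)$, for which $O(R\log R)$ units therefore suffice.

## V. Weight Magnitude Issues

We now show that the savings above are impossible with moderate output weights. No restriction is placed on the hidden weights or thresholds.

For an integer $L\ge1$, let $\gamma(y)=\sqrt{L/\pi}\,e^{-Ly^2}$. This probability density has mass at most $e^{-L}$ outside $[-1,1]$. A *probe* with center $p\in\mathbb R^2$, axis $q\in\mathbb R^2$ and width $W>0$ is an entire map $x(s,y)$ into $\mathbb C^2$, real for real arguments, such that

$$|x(s,y)-p-yq|\le W\qquad\text{for complex }|s|\le20L,\ |y|\le4. \tag{20}$$

It defines the functional

$$\Lambda(g)=2^{-L}\sum_{j=0}^L(-1)^j\binom Lj\int_{-1}^1g(x(j\pi,y))\,\gamma(y)\,dy. \tag{21}$$

This functional annihilates constants and has total variation at most one.

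Write a nonconstant hidden unit as $g(x)=\sigma(\alpha(v\cdot x-\beta))$, with $\alpha>0$ and $|v|=1$. We call it *aligned* with the probe if

$$|v\cdot q|\le10W\quad\text{and}\quad|v\cdot p-\beta|\le22W. \tag{22}$$

*Lemma 2:* If $g$ is not aligned with the probe, then $|\Lambda(g)|\le6e^{-L}$.

*Proof:* Let $\Phi$ be holomorphic and bounded by $M$ on $|s|\le20L$. Cauchy's formula for divided differences gives

$$\Big|2^{-L}\sum_{j=0}^L(-1)^j\binom Lj\Phi(j\pi)\Big|\le2^{-L}\pi^LL!\,\frac{20L}{(16L)^{L+1}}\,M\le2\cdot10^{-L}M. \tag{23}$$

Suppose first that $|v\cdot q|\le10W$, so that $|v\cdot p-\beta|>22W$. For complex $|s|\le20L$ and real $|y|\le1$, the number $v\cdot x(s,y)$ is within $11W$ of $v\cdot p$. The argument $z$ of the sigmoid therefore satisfies $|\operatorname{Im}z|\le|\operatorname{Re}z|$.

In this region $\sigma$ has no poles and $|\sigma|\le3$. Indeed, if $\operatorname{Re}z\ge0$, then either $|\operatorname{Im}z|\le\pi/2$ and $\operatorname{Re}e^{-z}\ge0$, or $|e^{-z}|<1/2$. For $\operatorname{Re}z<0$, use $\sigma(z)=1-\sigma(-z)$. Applying (23) to the integral in (21) gives $|\Lambda(g)|\le6\cdot10^{-L}$.

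Suppose next that $|v\cdot q|>10W$, and put

$$\zeta(s,y)=\frac{v\cdot(x(s,y)-p)}{v\cdot q}.$$

Then $|\zeta(s,y)-y|\le1/10$ on the set in (20). Since $\sigma$ is a distribution function, $g$ is an average of indicators of half-planes with normal $v$. It suffices to treat one such indicator. On the probe, after passing to the complement if necessary, it is the indicator of $\zeta<y_0$ for a real $y_0$.

If $|y_0|>2$, the indicator is constant on the points used in (21), and $\Lambda$ vanishes on it. Otherwise, Rouché's theorem shows that $\zeta(s,y)=y_0$ has exactly one root $Y(s)$ in $|y|<4$. This root is simple, holomorphic in $s$, real for real $s$, and within $1/10$ of $y_0$. For real arguments, $\zeta(s,y)<y_0$ is equivalent to $y<Y(s)$.

Each integral in (21) is thus within $e^{-L}$ of $\Gamma(Y(j\pi))$, where $\Gamma$ is the entire distribution function of $\gamma$. Integration along a horizontal line gives $|\Gamma(y)|\le e^{L(\operatorname{Im}y)^2}$. By (23), the value of $\Lambda$ on the indicator has modulus at most

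$$e^{-L}+2\cdot10^{-L}e^{L/100}\le3e^{-L}.\qquad∎$$

*Theorem 3:* There is an absolute constant $c>0$ such that every network that solves the outer problem with $\|a\|_1\le B$, where $B\ge1$, has

$$k\ge c\left(\frac n{\log2B}\right)^{3/2}. \tag{24}$$

The same bound holds a fortiori for the full spirals problem.

*Proof:* Let $L=\lceil\ln30B\rceil$. If $L>R/20$, then (24) follows from $k\ge1$. Otherwise put $\Delta=\sqrt{L/R}<1/4$. For each $r_0\in[R/2,3R/4]$, define

$$x(s,y)=(r_0+s+\Delta y)\,u(r_0+\Delta y). \tag{25}$$

For $|y|\le4$, both $u$ and $u''=-u$ have norm less than 2 at $r_0+\Delta y$. Taylor's formula gives

$$|x(s,y)-r_0u(r_0)-yr_0\Delta\,u'(r_0)|\le16R\Delta^2+2(20L+1)\le60L.$$

Hence (25) is a probe with $p=r_0u(r_0)$, $q=r_0\Delta\,u'(r_0)$ and $W=60L$.

For real $|y|\le1$ and $0\le j\le L$, we have $x(j\pi,y)=(-1)^jr\,u(r)$ with $r=r_0+j\pi+\Delta y\in[R/3,R]$. The signs in (21) therefore agree with the classes, and (3) gives

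$$\Lambda(F)\ge(1-e^{-L})\ln(3/2)>1/5\ge6Be^{-L}.$$

By Lemma 2, every probe (25) has an aligned unit.

A unit with $v=u(\theta)$ can be aligned only if $|\sin(r_0-\theta)|\le1200\Delta$. Since $1-|\cos|\le\sin^2$, the second condition in (22) then gives

$$\big|r_0-|\beta|\big|\le22W+R(1200\Delta)^2\le CL.$$

Thus $r_0$ is confined to $O(L)$ periods of the sine, and to a set of length $O(\Delta)$ in each. These sets, one for each unit, must cover an interval of length $R/4$. Hence $k\ge cR/(L\Delta)=c(R/L)^{3/2}$. ∎

In particular, every solution with $O(n)$ units has $\|a\|_1\ge\exp(cn^{1/3})$ for large $n$. For approximation, the gap is nearly a full factor of $R$.

*Theorem 4:* Let $R\ge3$ and $B\ge1$. If a function (1) on the plane satisfies $\|a\|_1\le B$ and $|F(x)-J_0(|x|)|\le1/R$ for $|x|\le R$, then, with an absolute constant $c>0$,

$$k\ge c\left(\frac R{\log RB}\right)^2. \tag{26}$$

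*Proof:* Let $L=\lceil C_1\ln RB\rceil$, where $C_1$ is a large absolute constant. We may assume that $L/R$ is below a small absolute constant, since otherwise (26) follows from $k\ge1$. For $\varphi\in[0,2\pi)$ and $t\in\pi\mathbb Z\cap[0,R/4]$, use the probe

$$x(s,y)=(t+s)\,u(\varphi)+\tfrac12Ry\,u'(\varphi).$$

It has $p=t\,u(\varphi)$, $q=\frac12R\,u'(\varphi)$ and $W=20L$. The points used in (21) lie in the disk $|x|\le R$.

The function $J_0(|x|)$ is the mean of $\cos(u(\theta)\cdot x)$ over $\theta$. Extending the $j$th integral in (21) to the whole line changes it by at most $e^{-L}$ and turns it into

$$\frac1{2\pi}\int_0^{2\pi}\cos\big((t+j\pi)\cos\theta\big)\exp\Big(-\frac{R^2\sin^2\theta}{16L}\Big)d\theta.$$

The cosine factor differs from $(-1)^j\cos t$ by at most $R\sin^2\theta$, and $|\cos t|=1$. The Gaussian factor has integral at least $c\sqrt L/R$, while its product with $R\sin^2\theta$ has integral at most $CL^{3/2}/R^2$. Therefore

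$$|\Lambda(F)|\ge\Big(c-\frac{CL}R\Big)\frac{\sqrt L}R-e^{-L}-\frac1R\ge\frac1R>6Be^{-L},$$

and every probe has an aligned unit.

By (22), a unit with $v=u(\theta)$ is aligned only if $|\sin(\varphi-\theta)|\le400L/R$ and $|t-|\beta||\le CL$. Measure $\varphi$ by length and $t$ by counting. One unit then covers a set of pairs $(\varphi,t)$ of measure $O(L^2/R)$, and all pairs together have measure at least $R/2$. This gives (26). ∎

## VI. Training Results

Theorem 3 bounds the number of epochs of any algorithm that takes steps of moderate length, however it chooses their directions.

*Corollary 2:* Suppose that the initial output weights, and their change in each epoch, have Euclidean norm at most $S$, where $S\ge1$. If a network with $k$ hidden units solves the outer problem after $T$ epochs, then

$$2\sqrt k\,(T+1)\,S\ge\exp\big(cn/k^{2/3}\big). \tag{27}$$

*Proof:* Apply Theorem 3 with $B=\sqrt k\,(T+1)S$. ∎

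If $k\le n^{3/2-\delta}$ for a fixed $\delta>0$ and $S$ is polynomial in $n$, then $T\ge\exp(cn^{2\delta/3})$ for large $n$. For training sets of polynomial size and polynomially bounded initial output weights, this covers the following methods.

- Backpropagation with polynomially bounded learning rates and a fixed momentum coefficient in $[0,1)$ is covered, because $|\partial E/\partial a_j|\le P$.
- LM is covered whenever $1/\mu$ is polynomially bounded, because (4) implies $\mu|\mathbf d|^2\le|\mathbf e|^2\le P$.
- LMAM and OLMAM are covered under the same condition on $\mu$. Their steps satisfy $\mathbf d^T(\mathbf J^T\mathbf J+\mu\mathbf I)\mathbf d=(\delta P)^2$, where the radius $\delta P$ is a constant in LMAM and is at most $|\mathbf e|$ in OLMAM [1].

When the damping is allowed to be very small, one epoch can be enough.

*Theorem 5:* Fix $0<\epsilon<1/2$ and let $n$ be sufficiently large. Take as patterns the points $\pm r\,u(r)$ for $n^7$ equally spaced values of $r$ from $R/3$ to $R$. There is a network with at most $n^{1+\epsilon}$ hidden units and $a_0=\dots=a_k=0$ that has the following properties.

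1. One exact LM step (4) on all its weights, with $\mu=e^{-R^2}$, produces a network that solves the outer problem.
2. Any algorithm that starts from it and takes steps of polynomially bounded length needs at least $\exp(cn^{(1-2\epsilon)/3})$ epochs to solve the outer problem.

*Proof:* The second property follows from Corollary 2. For the first, we construct the hidden layer, analyze the step on the patterns, and then pass to the whole curves.

Let $\chi$ be a fixed smooth function supported in $[1/4,2]$ and equal to one on $[1/3,1]$. Hankel inversion [19] gives

$$\chi(r/R)\,e^{ir}=\int_0^\infty V(\kappa)J_1(\kappa r)\,\kappa\,d\kappa,\qquad V(\kappa)=\int_0^\infty\chi(r/R)\,e^{ir}J_1(\kappa r)\,r\,dr. \tag{28}$$

For $x=r\,u(\varphi)$, we also have

$$J_1(\kappa r)\,e^{-i\varphi}=\frac1{2\pi i}\int_0^{2\pi}e^{i\kappa u(\theta)\cdot x}\,e^{-i\theta}\,d\theta. \tag{29}$$

For every integer $K\ge0$,

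$$|V(\kappa)|\le C_KR^2\,(1+R|\kappa-1|)^{-K}. \tag{30}$$

For $\kappa\le1$, this follows by inserting (29) in (28) and integrating by parts in $r$, since all resulting frequencies are at least $1-\kappa$. For $\kappa>1$, use the standard representation $J_1(z)=\operatorname{Re}(e^{iz}H(z))$, where $|H^{(j)}(z)|\le C_jz^{-j}$ for $z\ge1$ [19]. The frequencies are now $1\pm\kappa$, and integration by parts again gives (30).

By (30) with $K$ large, restricting the first integral in (28) to $|\kappa-1|\le R^{\epsilon/2-1}$ causes an error $O(R^{-4})$. For $r\le R$ and complex $\kappa$, (29) gives $|J_1(\kappa r)|\le e^{R|\operatorname{Im}\kappa|}$. Chebyshev interpolation in $\kappa$ on the remaining interval, at $O(R^{\epsilon/2})$ nodes $\kappa_l$, therefore has error smaller than any power of $1/R$. Since $\int|V|\kappa\,d\kappa=O(R)$, we obtain

$$e^{i(r-\varphi)}=\sum_lv_l\,J_1(\kappa_lr)\,e^{-i\varphi}+O(R^{-4})\quad\text{for }R/3\le r\le R,\qquad\sum_l|v_l|=O(R\log R).$$

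Apply Theorem 2, with $A=6$, to each circle $\xi(s)=\kappa_lu(\pi s)$. The constants are uniform in $l$. The union of these layers has $O(R^{1+\epsilon/2}\log R)$ units, which is at most $n^{1+\epsilon}$ for large $n$. Write $F_a$ for the function (1) with this hidden layer. By (29) and averaging, there are real weights $a^*$ with $|a^*|\le R^{CR}$ such that

$$F_{a^*}(r\,u(\varphi))=2\cos(r-\varphi)+O(R^{-4})\qquad\text{for }R/3\le r\le R. \tag{31}$$

Now take the LM step from $a=0$. All outputs equal $1/2$. The columns of $\mathbf J$ that belong to hidden weights and hidden thresholds vanish, so these parameters do not move. Since $\sigma'(0)=1/4$, the new output weights minimize

$$\sum_{\text{patterns }x\in S_\pm}(F_a(x)\mp2)^2+16\mu|a|^2. \tag{32}$$

At $a^*$, this expression is $O(n^7R^{-8})+16e^{-R^2}R^{2CR}$, which is at most $1/4$ for large $n$. The minimizer $a$ therefore satisfies $|F_a\mp2|\le1/2$ at every pattern, and $|a|\le e^{R^2/2}$.

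Finally, put $f(r)=F_a(\pm r\,u(r))\mp2$ and $\delta=c/R$, with $c$ small. For complex $r$ within $4\delta$ of $[R/3,R]$, the input of each hidden unit has imaginary part of modulus at most one, because $|w_j|\le C$. Its output then has modulus at most one. Hence $f$ is holomorphic there and $|f|\le e^{R^2}$.

On any subinterval of $[R/3,R]$ of length $2\delta$, the function $f$ is consequently within $o(1)$ of its Taylor polynomial $p$ of degree $D=\lceil R^2\rceil$ about the midpoint. Markov's inequality [18] gives, on this subinterval,

$$\max|p'|\le\frac{D^2}{\delta}\max|p|=O(R^5)\max|p|.$$

The sampled values of $r$ have spacing $O(n^{-6})$. Therefore

$$\max|p|\le\tfrac12+o(1)+O(1/n)\max|p|,$$

uniformly over the subintervals. It follows that $|f|\le1$ on $[R/3,R]$ for large $n$. Thus $\pm F_a\ge1$ on the whole outer part of $S_\pm$. ∎

## VII. Conclusion

A single layer of $O(n)$ logistic units separates two spirals with $n$ turns, although polynomially bounded output weights force $\Omega((n/\log n)^{3/2})$ units under the 40-20-40 criterion. The saving comes from analytic continuation of the hidden weights, and it extends, with a logarithmic loss, to all compact analytic families of plane waves. On the outer spirals, the results give a precise form to the motivation of [1]. There are networks of nearly linear size that an almost undamped LM step trains at once from a suitable start, and that no method with polynomially bounded steps can train in polynomially many epochs.

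Three questions remain open. The first is whether $\Omega(n)$ logistic units are necessary when the weights are unrestricted. The second is the exact order for polynomially bounded output weights. The third is whether a second-order method can find a network of nearly linear size from a conventional random initialization.
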